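# Efficiency Bounds and Sparse Learning of Constant Effects for Ultrahigh-Dimensional Gaussian Image-on-Scalar Regression

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We ask how precisely spatially constant effects can be estimated from $n$ images when neither the covariance $\Sigma$ of the Gaussian errors nor the set of varying effects is known. The answer is governed by an explicit noise level $V_n(\Sigma)$, which lies between those of ordinary and generalized least squares. Suppose that the design satisfies restricted eigenvalue bounds, at most $q$ of the $p$ covariates are active, $q_v$ have varying effects, and $(q+q_v^2)\log(p)/n$ is small. For fixed $\epsilon\in(0,1/2]$, a polynomial-time estimator recovers the zero and constant coefficients with squared error of order $V_{(1-\epsilon)n}\,q\log(p)/n$. This holds for every positive definite $\Sigma$, any number of pixels and arbitrary signal strengths. Conversely, for every $\Sigma$, no estimator improves on the order $V_{(1+\epsilon)n}\,q\log(ep/q)/n$ uniformly over the rotations of $\Sigma$ that fix constant images. The rate can be much faster than root-$n$. When the structure is known, exact $t$ intervals are available. For smooth subject-level variation plus white noise, and $q\le\sqrt p$, we also determine the order of the worst-case cost of not knowing $\Sigma$, together with a spline dimension that attains it.

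**KEYWORDS:** Covariance adjustment; Imaging data; Minimax lower bound; Square-root lasso; Varying coefficient models

## 1. Introduction

An imaging genetics study often has a few hundred subjects, thousands of pixels per subject, and far more predictors than subjects. Some predictors change the pattern of an image, others shift the whole image, and most do nothing. Since subjects are expensive and pixels are plentiful, it matters how much precision can be extracted from this structure.

Let $\boldsymbol s_1,\ldots,\boldsymbol s_N$, $N\ge2$, be pixels in a domain of any shape. We study the spatially varying coefficient model (Zhu, Fan, and Kong 2014)

$$Y_i(\boldsymbol s_j)=\sum_{k=1}^pX_{ik}f_k(\boldsymbol s_j)+e_i(\boldsymbol s_j),\qquad i=1,\ldots,n,\quad j=1,\ldots,N,\tag{1}$$

or $Y=XF+E$ in matrix form. The design is fixed, and an intercept counts as a covariate. The error $e_i$ combines subject-level variation and measurement error, and has covariance matrix $\Sigma$. Let $\mathcal A_v$ index the $f_k$ that are not constant over the pixels. For $k\notin\mathcal A_v$, write $\alpha_k$ for the value of $f_k$, and put $\mathcal A_c=\{k\notin\mathcal A_v:\alpha_k\ne0\}$. The sizes of these sets are $q_v$ and $q_c$.

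Li, Wang, and Wang (2020) call (1) with known $\mathcal A_c$ and $\mathcal A_v$ the partially linear spatially varying coefficient model (PLSVCM). Using splines on triangulations and a double penalty, they identify both sets and obtain root-$n$ normal estimators of the $\alpha_k$. Their theory assumes fixed sparsity and signals bounded away from zero. Their reason for separating constant from varying effects is efficiency, which raises the question of how much efficiency is available.

Two benchmarks are classical. Least squares on the image means has noise level $V_0=\mathbf 1^\top\Sigma\mathbf 1/N^2$. The unpenalized spline estimator of the constants reduces to this when its basis is centered over the pixels. Generalized least squares with known $\Sigma$ has noise level $V_\infty=1/(\mathbf 1^\top\Sigma^{-1}\mathbf 1)$. Under the error model of their first simulation, the two differ by a factor of order $N$. When $N\gg n$, however, $\Sigma^{-1}$ cannot in general be estimated. In addition, a varying effect too weak to detect can still be large on the scale of $V_\infty$.

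Several lines of work bear on this question. Rates for function-on-scalar regression appear in Barber, Reimherr, and Schill (2017), Fan and Reimherr (2017), and Reimherr, Sriperumbudur, and Kang (2019), none of which exploits constancy. Guha Niyogi and Zhong (2024) use estimated eigenfunctions to obtain root-$n$ estimators of finitely many constant effects. G. Wang et al. (2026) reduce variance with a second, surrogate image. Adjustment for unaffected parts of the response goes back to the growth curve model (Potthoff and Roy 1964; Rao 1967). It reappears in methods based on negative controls (Gagnon-Bartsch and Speed 2012; J. Wang et al. 2017). For prediction, Hucker and Wahl (2022) bound the risk of principal component regression, and Kim et al. (2026) show that it dominates monotone spectral filters up to constants. P. Wang (2026) studies the cost of estimating dominant components in two-sample tests. We know of no result in this literature that bounds all estimators of constant effects for each covariance, or that attains such a bound with ultrahigh-dimensional covariates and unknown structure.

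We define a function $V_t(\Sigma)$ that decreases from $V_0$ to $V_\infty$. For Gaussian errors, under the design and sparsity conditions of Section 3, we prove that the best attainable squared error for the zero and constant coefficients lies between

$$c\,V_{(1+\epsilon)n}(\Sigma)\,\frac{q\log(ep/q)}{n}\qquad\text{and}\qquad C\,V_{(1-\epsilon)n}(\Sigma)\,\frac{q\log p}{n}.\tag{2}$$

Here $q$ bounds the number of active covariates, and the constants do not depend on $\Sigma$ or $N$. The lower bound is taken over the rotations of one given $\Sigma$, and holds even if there are known to be no varying effects. The upper bound is attained in polynomial time, without knowing $\Sigma$ and without identifying $\mathcal A_v$. In this sense, $n$ images are worth $n$ scalar responses with variance $V_n$.

There are two main obstacles. The projection that cancels the noise can make the varying covariates nearly collinear, so standard lasso theory fails. The lower bound must hide shifts as large as a multiple of $\sqrt{nV_n}$ while leaving the spectrum of $\Sigma$ unchanged, even when $V_\infty$ is negligible.

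Section 2 treats known structure and introduces $V_t$. Section 3 proves (2). Section 4 gives examples and treats smooth images, and Section 5 discusses limitations. All proofs are in the supplementary materials at the end.

## 2. PLSVCM and Its Efficiency Bound

In this section $\mathcal A_c$ and $\mathcal A_v$ are known, and the varying coefficients are unrestricted.

### 2.1. The Estimation Method

Let the columns of $Q$ be an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^N$. The image means and the Gram matrix of the centered images are

$$u=Y\mathbf 1/N,\qquad K=YQQ^\top Y^\top.$$

Constant effects enter $u$ but not $K$. Let the columns of the $n\times m$ matrix $R$ be an orthonormal basis of the orthogonal complement of the columns of $X_{\mathcal A_v}$. Set $Z=R^\top X_{\mathcal A_c}$.

Choose a number $h$ of principal components, for instance $h=\lfloor m/2\rfloor$. Let $P^o$ project onto the eigenvectors of $R^\top KR$ belonging to its $r=m-h$ smallest eigenvalues. Throughout, eigenbases are chosen uniformly at random within multiple eigenspaces. Define

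$$\widehat\alpha^o=(Z^\top P^oZ)^{-1}Z^\top P^oR^\top u,\qquad \widehat\sigma_o^2=\frac{\|P^o(R^\top u-Z\widehat\alpha^o)\|^2}{r-q_c}.$$

This regresses the image means on the covariates and $h$ principal component scores. It is essentially the adjustment of Gagnon-Bartsch and Speed (2012), with centered images as the negative controls. Our contribution in this section is its optimality.

### 2.2. Theoretical Properties

**Assumption 1 (Errors).** The rows of $E$ are independent $N(0,\Sigma)$, with $\Sigma$ positive definite.

**Assumption 2 (Identifiability).** The matrix $Z$ has rank $q_c\ge1$.

Put $S=Q^\top\Sigma Q$ and $b=Q^\top\Sigma\mathbf 1/N$. Let $\lambda_1\ge\cdots\ge\lambda_{N-1}$ be the eigenvalues of $S$, let $b_j$ be the coordinates of $b$ in a corresponding eigenbasis, and set $a_j=b_j/\sqrt{\lambda_j}$. For $0<t<N-1$, define $\kappa_t>0$ by

$$\sum_{j\ge1}\frac{\lambda_j^2}{\lambda_j^2+\kappa_t}=t.\tag{3}$$

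For $t\ge N-1$, put $\kappa_t=0$. The *attainable noise level* is

$$V_t(\Sigma)=V_0-b^\top(S+\kappa_tS^{-1})^{-1}b=V_\infty+\sum_{j\ge1}a_j^2\,\frac{\kappa_t}{\kappa_t+\lambda_j^2}.\tag{4}$$

Component $j$ of the centered image explains an amount $a_j^2$ of the variance of the image mean. According to (4), $t$ subjects suffice to remove most of that amount when $\lambda_j^2\gg\kappa_t$.

Lower bounds are taken over the orbit

$$\mathcal O(\Sigma)=\{U\Sigma U^\top:U\text{ orthogonal},\ U\mathbf 1=\mathbf 1\}.$$

All its members have the same eigenvalues and the same function $V_t$. An estimator may know these, and lacks only the orientation of the eigenimages.

**Theorem 1.** Suppose that Assumptions 1 and 2 hold. Let $0<\epsilon\le1/2$, $1\le h\le(1-\epsilon)m$ and $r\ge q_c+2$. Write $\alpha=(\alpha_k)_{k\in\mathcal A_c}$.

(i) For every $\ell\ne0$, the ratio $\ell^\top(\widehat\alpha^o-\alpha)/\{\widehat\sigma_o^2\,\ell^\top(Z^\top P^oZ)^{-1}\ell\}^{1/2}$ has exactly the $t_{r-q_c}$ distribution.

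(ii) The estimator is unbiased and, for an absolute constant $C$,

$$\operatorname{cov}(\widehat\alpha^o)=\frac{m-q_c-1}{r-q_c-1}\,\sigma_h^2\,(Z^\top Z)^{-1},\qquad 0\le\sigma_h^2-V_\infty\le\frac{C}{\epsilon^3}\{V_{(1-\epsilon)h}-V_\infty\}.$$

**Theorem 2.** Suppose that Assumptions 1 and 2 hold, and let $0<\epsilon\le1/2$. There are $c,n_0>0$, depending only on $\epsilon$, such that for $n\ge n_0$, every $\ell\ne0$ and every estimator $\widehat T$,

$$\sup_{F,\ \Sigma'\in\mathcal O(\Sigma)}\Pr\left\{(\widehat T-\ell^\top\alpha)^2\ge c\,V_{(1+\epsilon)n}(\Sigma)\,\ell^\top(Z^\top Z)^{-1}\ell\right\}\ge\frac14,$$

where $F$ ranges over the PLSVCM.

**Remark 1.** Taking $h$ near $(1-\epsilon)m$ makes the two bounds agree up to constants and a small relative change in the index of $V$, provided that $q_c+q_v\le\epsilon n/2$. If instead $(h+q_c)/m\to0$ and $V_{h/2}/V_\infty\to1$, the estimator is asymptotically as efficient as generalized least squares with known $\Sigma$.

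**Remark 2.** Part (i) uses sphericity in the manner of Läuter (1996). Part (ii) uses the division of the spectrum into head and tail from Bartlett et al. (2020), with a shift related to the negative ridge of Tsigler and Bartlett (2023). Equations such as (3) describe Gaussian sketches (Dereziński et al. 2020). The eigenvalues are squared here because the covariance between an image and its inner product with another image contains a second factor of $S$.

## 3. Sparse Learning With Unknown Structure

Now $\mathcal A_c$ and $\mathcal A_v$ are unknown, and $p\ge2$ may greatly exceed $n$. The loss is

$$\mathcal L(\widehat\alpha)=\sum_{k\notin\mathcal A_v}(\widehat\alpha_k-\alpha_k)^2.$$

The varying coefficients are nuisance parameters of arbitrary size and shape.

### 3.1. Projected Square-Root Lasso Estimator

Fix $0<\epsilon\le1/2$ and $L\ge1$. Put $\omega=\sqrt{\log(p)/n}$ and, from now on, $r=\lfloor\epsilon n/4\rfloor$.

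1. *Projection.* Order the eigenvalues of $K$ increasingly. Let $P$ project onto eigenvectors $r+1,\ldots,2r$. Set $\widetilde y=Pu/\sqrt n$ and $\widetilde X=PX/\sqrt n$.

2. *Peeling.* Start from $\widehat{\mathcal M}=\emptyset$. As long as some $k\notin\widehat{\mathcal M}$ satisfies
$$\min_{\delta:\,\delta_k=1}\left\{\|\widetilde X\delta\|+\omega\|\delta_{\widehat{\mathcal M}^c}\|_1\right\}<1/L,$$
add one such $k$ to $\widehat{\mathcal M}$.

3. *Fitting.* Compute
$$\widehat\alpha\in\arg\min_{\theta\in\mathbb R^p}\left\{\|\widetilde y-\widetilde X\theta\|+L\omega\|\theta_{\widehat{\mathcal M}^c}\|_1\right\},\qquad\widehat\sigma=\|\widetilde y-\widetilde X\widehat\alpha\|.\tag{5}$$

The procedure needs one eigendecomposition and $O(p^2)$ second-order cone programs. It uses no knowledge of $\Sigma$, $F$ or the sparsity.

Step 3 is the square-root lasso of Belloni, Chernozhukov, and Wang (2011). A spectral transformation before the lasso was used by Ćevid, Bühlmann, and Meinshausen (2020), who compute it from the design. Step 2 removes the penalty from covariates that the projection has made nearly collinear. It follows the idea of iterative peeling and rescaling in Kelner et al. (2023, 2024).

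### 3.2. Technical Assumptions and Main Results

**Assumption 3 (Covariates).** For some $\phi\ge1$ and all $\delta\in\mathbb R^p$,

$$\phi^{-1}\|\delta\|-\phi\omega\|\delta\|_1\le n^{-1/2}\|X\delta\|\le\phi(\|\delta\|+\omega\|\delta\|_1).$$

This is a standard restricted eigenvalue condition. For small $\omega$, it holds with high probability for independent sub-Gaussian rows whose common covariance has eigenvalues bounded away from zero and infinity (Loh and Wainwright 2012).

**Theorem 3.** Suppose that Assumptions 1 and 3 hold. There is $L_0=L_0(\epsilon,\phi)$ such that, for each $L\ge L_0$, there are $c,C>0$ depending only on $(\epsilon,\phi,L)$ with the following property. If $q\ge\max(1,q_c+q_v)$ and

$$(q+q_v^2)\log p\le cn,\tag{6}$$

then, on an event $\mathcal E$ of probability at least $1-1/p$,

$$\widehat{\mathcal M}\subseteq\mathcal A_v,\qquad\mathcal L(\widehat\alpha)\le C\,\widehat\sigma^2\,\frac{q\log p}{n}.$$

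Moreover, $\mathrm E(\widehat\sigma^2\,1_{\mathcal E})\le C\,V_{(1-\epsilon)n}(\Sigma)$.

**Theorem 4.** Suppose that Assumptions 1 and 3 hold. There is $c=c(\epsilon,\phi)>0$ such that, if $1\le q\le p$ and $q\log p\le cn$, every estimator $\check\alpha$ satisfies

$$\sup_{F,\ \Sigma'\in\mathcal O(\Sigma)}\Pr\left\{\mathcal L(\check\alpha)\ge c\,V_{(1+\epsilon)n}(\Sigma)\,\frac{q\log(ep/q)}{n}\right\}\ge\frac14,$$

where $F$ ranges over coefficients with $q_v=0$ and $q_c\le q$.

**Remark 3.** The logarithms have the same order if $q\le\sqrt p$. The two values of $V$ have the same order whenever the corresponding values of $\kappa$ do, and in both examples below. They can differ greatly if the spectrum drops steeply near its $n$th eigenvalue. Condition (6) includes the regime of Li, Wang, and Wang (2020), in which $q$ is fixed and $\log p=o(\sqrt n)$.

**Remark 4.** Suppose that $q$ is a known fixed bound and $p\to\infty$. Threshold $\widehat\alpha$ at a large multiple of $\widehat\sigma\omega$. By Theorem 3, this separates zero from nonzero coefficients outside $\mathcal A_v$, with probability tending to one, once $\min_{k\in\mathcal A_c}\alpha_k^2\gg V_{(1-\epsilon)n}\log(p)/n$.

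## 4. Examples and Triangulation Selection

### 4.1. Rates Faster Than Root-$n$

**Example 1 (Finite rank).** Let $\Sigma=\Psi\Psi^\top+\sigma^2I$, where $\sigma>0$ and the number $k_0$ of columns of $\Psi$ are fixed. Suppose that the eigenvalues of $N^{-1}[\mathbf 1,\Psi]^\top[\mathbf 1,\Psi]$ are bounded away from zero and infinity, and that $\|\Psi^\top\mathbf 1\|/N$ is bounded away from zero. This is the error model in the first simulation of Li, Wang, and Wang (2020).

Then $V_0\asymp1$ and $V_\infty\asymp1/N$. The matrix $S$ has $k_0$ eigenvalues of order $N$, and $b$ lies in their eigenspace. For $t\ge2k_0$, (3) gives $\kappa_t\le2\sigma^4N/t$, so $V_t=V_\infty\{1+O(1/t)\}$. The attainable squared error is therefore of order $q\log(p)/(nN)$ for $q\le\sqrt p$. The gain over image means is a factor of order $N$, however large $N/n$ is.

**Example 2 (Polynomial decay).** Let $\lambda_j\asymp\lambda_1j^{-\beta_1}$ and $a_j^2\asymp j^{-1-\beta_2}$, with $\beta_1>1/2$ and $0<\beta_2\ne2\beta_1$. For $1\le t\le N/4$, we have $\kappa_t\asymp\lambda_1^2t^{-2\beta_1}$. Splitting (4) at $j=t$ gives

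$$V_t\asymp V_\infty+t^{-\min(\beta_2,2\beta_1)}.$$

If $N\ge8n$, $q\le\sqrt p$ and $V_\infty$ is negligible, the rate is $q\log(p)\,n^{-1-\min(\beta_2,2\beta_1)}$. Neither classical benchmark gives this rate.

### 4.2. Smooth Images and the Spline Dimension

Rotations of pixel space ignore smoothness, so prior knowledge of smoothness can help. The same theory shows by how much.

Let $\mathcal S_1\subset\cdots\subset\mathcal S_N=\mathbb R^N$, with $\dim\mathcal S_J=J$ and $\mathcal S_1=\operatorname{span}(\mathbf 1)$. Such spaces arise from a hierarchical basis of splines on refined triangulations (Lai and Schumaker 2007), evaluated at the pixels. Let $\Pi_J$ project onto $\mathcal S_J$. For $\nu\ge1$, define

$$\mathcal C_\nu=\left\{G+I:\ G\succeq0,\ \ N^{-1}\operatorname{tr}\{(I-\Pi_J)G\}\le J^{-\nu}\text{ for all }J\right\}.$$

The measurement error has unit variance. The subject-level process has the approximation order associated with $\nu$ derivatives on a planar domain. Put

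$$\psi=1+\left(\frac N{n^\nu}\right)^{1/(2\nu+1)}+\frac N{n^{\nu+1}},\qquad J_*=\min\left\{N,\left\lceil(nN^2)^{1/(2\nu+1)}\right\rceil\right\}.$$

**Theorem 5.** Take $\epsilon=1/2$, and let the constants depend also on $\nu$.

(i) Compute (5) with $Q$ a basis of $\mathcal S_{J_*}\cap\mathbf 1^\perp$. Under the conditions of Theorem 3, for every $\Sigma\in\mathcal C_\nu$,

$$\mathrm E\{\mathcal L(\widehat\alpha)1_{\mathcal E}\}\le C\,\psi\,V_\infty(\Sigma)\,q\log(p)/n.$$

(ii) Under the conditions of Theorem 4, with $F$ as in that theorem, every estimator satisfies

$$\sup_{F,\ \Sigma\in\mathcal C_\nu}\Pr\left\{\mathcal L(\check\alpha)\ge c\,\psi\,V_\infty(\Sigma)\,q\log(ep/q)/n\right\}\ge1/4.$$

**Remark 5.** For $q\le\sqrt p$, the factor $\psi$ is thus the order of the worst-case cost of not knowing the covariance. It is bounded exactly when $N=O(n^\nu)$. Its second term dominates from that point until $N\asymp n^{\nu+1+1/(2\nu)}$, and its third term dominates afterward. The domain enters only through the spaces $\mathcal S_J$.

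## 5. Discussion

A constant effect leaves the centered image unchanged, so the centered image can be used to cancel noise. Formula (4) measures how much cancellation $n$ subjects allow. Theorems 3 and 4 show that this amount remains available with ultrahigh-dimensional covariates and unidentified varying effects.

The results have limits. The proofs use Gaussian errors, the constants are not sharp, and the bounds differ as described in Remark 3. The guarantee concerns effects that are exactly constant. The procedure does not certify constancy, since $\widehat{\mathcal M}$ may be a strict subset of $\mathcal A_v$. We do not know whether a polynomial-time method can dispense with $q_v^2$ in (6). Kelner et al. (2024) give evidence of a quadratic barrier in a related problem. We have not studied numerical performance.

## Supplementary Materials

Choose $Q$ so that $S$ is diagonal, and put $a_0=\sqrt{V_\infty}$ and $\lambda_0=0$. Gaussian regression of the mean error on the centered error gives independent vectors $g_0,\ldots,g_{N-1}\sim N(0,I_n)$ with

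$$EQ=[\sqrt{\lambda_j}\,g_j]_{j\ge1},\qquad\xi:=E\mathbf 1/N=a_0g_0+\xi',\qquad\xi'=\sum_{j\ge1}a_jg_j.$$

### S.1. A Resolvent Bound and the Proof of Theorem 1

**Lemma S.1.** Let $g_j\sim N(0,I_m)$ be independent, and let $K_0=\sum_{j\ge1}\lambda_jg_jg_j^\top$. Suppose that $0<\epsilon\le1$, $r\ge2$, $(1+\epsilon)t\le m-r$ and $\kappa>\kappa_t$. There are random scalars $\zeta$ and $\Delta>0$ such that the $r$ smallest eigenvalues of $M=K_0-\zeta I$ lie in $[\Delta,3\Delta]$ and

$$\mathrm E\,\Delta^2\Big\|M^{-1}\sum_{j\ge1}a_jg_j\Big\|^2\le\frac{Cm^2}{\epsilon r}\sum_{j\ge1}a_j^2\frac{\kappa}{\kappa+\lambda_j^2}.$$

*Proof.* Let $H=\{j\ge1:\lambda_j^2>\kappa/\epsilon\}$, and let $T$ contain the other positive indices. Since $\sum_j\lambda_j^2/(\lambda_j^2+\kappa)\le t$,

$$|H|\le(1+\epsilon)t\le m-r,\qquad\sum_T\lambda_j^2\le2\kappa m/\epsilon.$$

Define

$$\tau=\sum_T\lambda_j,\qquad\Delta=\Big\|\sum_T\lambda_jg_jg_j^\top-\tau I\Big\|+m\sqrt\kappa,\qquad\zeta=\tau-2\Delta.$$

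For a unit vector $w$, Lemma 1 of Laurent and Massart (2000) bounds $|\sum_T\lambda_j(w^\top g_j)^2-\tau|$ by $2(x\sum_T\lambda_j^2)^{1/2}+2x\max_T\lambda_j$, except with probability $2e^{-x}$. A union bound over a $1/4$-net of size $9^m$ gives $\mathrm E\Delta^2\le Cm^2\kappa/\epsilon$.

The matrix $M$ is the sum of a matrix with spectrum in $[\Delta,3\Delta]$ and a positive semidefinite matrix of rank at most $m-r$. This proves the eigenvalue claim. Changing the sign of one $g_j$ changes neither $M$ nor $\Delta$, so all cross terms in the expectation vanish.

For $j\in T$, we have $\mathrm E\Delta^2\|M^{-1}g_j\|^2\le m$ and $\kappa/(\kappa+\lambda_j^2)\ge\epsilon/2$.

For $j\in H$, put $M_j=M-\lambda_jg_jg_j^\top$. The pair $(M_j,\Delta)$ is independent of $g_j$. Also $M_j\succeq\Delta I$, and at least $r+1$ of its eigenvalues are at most $3\Delta$. Hence $y=g_j^\top M_j^{-1}g_j\ge\chi^2_{r+1}/(3\Delta)$, with the chi-squared variable independent of $\Delta$. By the Sherman–Morrison formula,

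$$\Delta^2\|M^{-1}g_j\|^2=\frac{\Delta^2\|M_j^{-1}g_j\|^2}{(1+\lambda_jy)^2}\le\frac{\Delta}{\lambda_j^2y}\le\frac{3\Delta^2}{\lambda_j^2\chi^2_{r+1}}.$$

The expectation is at most $Cm^2\kappa/(\epsilon r\lambda_j^2)$. Finally, $\kappa/\lambda_j^2\le2\kappa/(\kappa+\lambda_j^2)$ on $H$. ∎

*Proof of Theorem 1.* We have $R^\top u=Z\alpha+R^\top\xi$, and $R^\top KR$ has the form in Lemma S.1. The law of $(P^o,P^oR^\top\xi)$ is invariant under rotations of $\mathbb R^m$. Thus $P^o$ is a uniform projector, and $P^oR^\top\xi$ has a uniform direction in its range. The length of this vector is independent of both. Given $P^o$, we therefore have a linear model with spherical errors. This proves (i) and unbiasedness, and gives

$$\operatorname{cov}(\widehat\alpha^o)=\sigma_h^2\,\mathrm E(Z^\top P^oZ)^{-1},\qquad\sigma_h^2=\mathrm E\|P^oR^\top\xi\|^2/r.$$

The mean of an inverse matrix beta variable gives

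$$\mathrm E(Z^\top P^oZ)^{-1}=\frac{m-q_c-1}{r-q_c-1}(Z^\top Z)^{-1}.$$

The independent term $a_0g_0$ contributes exactly $V_\infty$ to $\sigma_h^2$. Apply Lemma S.1 with $t=(1-\epsilon)h$, and use $\|P^oR^\top\xi'\|\le3\Delta\|M^{-1}R^\top\xi'\|$ and $r\ge\epsilon m$. Letting $\kappa\downarrow\kappa_t$ proves (ii). ∎

### S.2. Proof of Theorem 3

**Lemma S.2.** Let $A$ be a fixed $m\times p$ matrix with column norms at most $2\phi$. Let $\Pi$ be a uniform projector of rank $k\le m/4$, and suppose that $m\ge160\log p$. With probability at least $1-1/(2p)$, for all $\delta$, each of $\|\Pi A\delta\|$ and $\sqrt{k/m}\,\|A\delta\|$ is at most $C$ times the other plus $C\phi\sqrt{\log(p)/m}\,\|\delta\|_1$.

*Proof.* Realize $\Pi$ as the projector onto the row space of a standard Gaussian $k\times m$ matrix $\Gamma$. Its singular values lie in $[\sqrt m/4,2\sqrt m]$, except with probability $2e^{-m/32}$. For a bounded symmetric set $T$, the deviation inequality of Liaw et al. (2017) states that

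$$\sup_{y\in T}\big|\|\Gamma y\|-\sqrt k\|y\|\big|\le C\Big(\mathrm E\sup_{y\in T}g^\top y+x\sup_{y\in T}\|y\|\Big),\qquad g\sim N(0,I_m),$$

except with probability $2e^{-x^2}$. Take $T=\{A\delta:\|\delta\|_1\le1\}$ and $x^2=5\log p$. The right side is then at most $C\phi\sqrt{\log p}$. ∎

Let $\mathcal X$ be the column space of $X_{\mathcal A_v}$, and let $\mathcal B$ be the range of $P$. Let $P_0$ project onto $\mathcal B_0=\mathcal B\cap\mathcal X^\perp$. For $\delta\in\mathbb R^p$, let $\delta^\circ$ be $\delta$ with its $\mathcal A_v$ coordinates set to zero. Extend $\alpha$ by zero on $\mathcal A_v$. By choosing $c$ small, we may take $q_v\le r/2$ and make $\omega\sqrt q$ and $\omega q_v$ as small as needed.

**Step 1: the remaining noise.** Let $K_0=R^\top KR$, which contains no signal. Write $\mu_i$ for increasingly ordered eigenvalues. Cauchy interlacing gives

$$\mu_1(K_0)\le\mu_i(K)\le\mu_{2r}(K_0),\qquad r<i\le2r.$$

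Apply Lemma S.1 with $t=(1-\epsilon)n$, and with $(\epsilon/4,2r)$ in place of $(\epsilon,r)$. Its condition holds because $(1+\epsilon/4)t\le(1-3\epsilon/4)n\le m-2r$. For $w\in\mathcal B_0$,

$$\|MR^\top w\|=\|R^\top(K-\zeta I)w\|\le3\Delta\|w\|.$$

Since $w^\top\xi'=(MR^\top w)^\top M^{-1}R^\top\xi'$, it follows that $\|P_0\xi'\|\le3\Delta\|M^{-1}R^\top\xi'\|$. Put $e^*=P_0\xi/\sqrt n$. Adding the contribution of $g_0$ and letting $\kappa\downarrow\kappa_t$ yields

$$\mathrm E\|e^*\|^2\le CV_{(1-\epsilon)n}.\tag{S.1}$$

The space $\mathcal B$ is the orthogonal sum of $\mathcal B_0$ and $P\mathcal X$. The part of $P\xi$ in $P\mathcal X$ can be absorbed into the coefficients on $\mathcal A_v$. Hence

$$\widetilde y=\widetilde X\theta^*+e^*,\qquad(\theta^*)^\circ=\alpha,\qquad e^*\perp P\mathcal X.$$

Also $e^*\ne0$ almost surely, since $a_0>0$.

**Step 2: the projected design.** Put $\bar X=X/\sqrt n$ and $X^\perp=RR^\top\bar X$. For each $\delta$, there is $\beta=\beta(\delta)$ supported on $\mathcal A_v$ such that

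$$X^\perp\delta=X^\perp\delta^\circ=\bar X(\delta^\circ-\beta).$$

Assumption 3 and $\|\beta\|_1\le\sqrt q\|\beta\|$ give

$$\|\delta^\circ\|+\|\beta\|\le2\phi(\|X^\perp\delta\|+\phi\omega\|\delta^\circ\|_1).$$

Let $\mathcal W=P\mathcal X+\operatorname{span}(e^*)$. The law of $(K,\xi)$ is invariant under rotations that fix $\mathcal X$ pointwise. Therefore each of $\mathcal B_0$ and $RR^\top\mathcal W$ is, given its dimension, a uniform subspace of $\mathcal X^\perp$. The first has dimension in $[r/2,r]$, and the second has dimension at most $q_v+1$.

Apply Lemma S.2 to both subspaces with $A=R^\top\bar X$, and note that $\|\widetilde X\delta\|\ge\|P_0X^\perp\delta\|$. We obtain an event $\mathcal E$ of probability at least $1-1/p$ on which, for all $\delta$ and all unit $w\in\mathcal W$,

$$\|X^\perp\delta\|+\|\delta^\circ\|+\|\beta\|\le C_1(\|\widetilde X\delta\|+\omega\|\delta^\circ\|_1),\tag{S.2}$$

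$$|w^\top X^\perp\delta|\le C_1\omega(\sqrt q\,\|\widetilde X\delta\|+\|\delta^\circ\|_1).\tag{S.3}$$

Here $C_1\ge1$ depends only on $(\epsilon,\phi)$. Set $L_0=4C_1$, and work on $\mathcal E$ from now on.

**Step 3: peeling.** Suppose that $\widehat{\mathcal M}\subseteq\mathcal A_v$ and $k\notin\mathcal A_v$. By (S.2), the peeling criterion for $k$ is at least $1/C_1>1/L$. By induction, $\widehat{\mathcal M}\subseteq\mathcal A_v$ throughout.

At termination, homogeneity gives, for all $\delta$,

$$\|\delta_{\widehat{\mathcal M}^c}\|_\infty\le L(\|\widetilde X\delta\|+\omega\|\delta_{\widehat{\mathcal M}^c}\|_1).$$

Put $\mathcal D=\mathcal A_v\setminus\widehat{\mathcal M}$. Summing over $\mathcal D$ and using $q_vL^2\omega\le1/4$, we get

$$L\omega\|\delta_{\mathcal D}\|_1\le\tfrac13(\|\widetilde X\delta\|+\omega\|\delta^\circ\|_1).\tag{S.4}$$

**Step 4: a comparison point.** Let $\bar\theta$ minimize the objective in (5) subject to $\theta^\circ=\alpha$. Write $\bar e=\widetilde y-\widetilde X\bar\theta\in\mathcal W$ and $\bar\sigma=\|\bar e\|$. Orthogonality gives

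$$\bar\sigma^2=\|e^*\|^2+\|\widetilde X(\bar\theta-\theta^*)\|^2.$$

Comparing the objective with its value at $\theta^*$ and using (S.4), we find $\bar\sigma\le\|e^*\|+\bar\sigma/3$. Hence

$$0<\bar\sigma\le\tfrac32\|e^*\|.\tag{S.5}$$

Put $w=\bar e/\bar\sigma$. By optimality, $\widetilde X_{\mathcal A_v}^\top w$ is a subgradient of $L\omega\|\theta_{\mathcal D}\|_1$ at $\bar\theta$. Its entries vanish on $\widehat{\mathcal M}$ and have absolute value at most $L\omega$ on $\mathcal D$.

**Step 5: the error.** Put $\delta=\widehat\alpha-\bar\theta$, $z=\|\widetilde X\delta\|$ and $y=w^\top\widetilde X\delta$. Let $D=\widehat\sigma-\bar\sigma+y$, which is nonnegative by convexity of the norm. The optimality of $\widehat\alpha$ and the subgradient inequality give

$$D\le w^\top\widetilde X\delta^\circ+L\omega(2\sqrt q\,\|\delta^\circ\|-\|\delta^\circ\|_1).$$

Since $Pw=w$ and $\bar X\delta^\circ=X^\perp\delta+\bar X\beta$, (S.3) gives

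$$|w^\top\widetilde X\delta^\circ|\le C_1\omega(\sqrt q\,z+\|\delta^\circ\|_1)+L\omega\sqrt q\,\|\beta\|.\tag{S.6}$$

Combine these bounds with (S.2), $L\ge4C_1$ and $2C_1\omega\sqrt q\le1/4$. The result is

$$D+\tfrac12L\omega\|\delta^\circ\|_1\le3C_1L\omega\sqrt q\,z.\tag{S.7}$$

In particular, $\|\delta^\circ\|_1\le6C_1\sqrt q\,z$. For small $c$, this implies $\omega\|\delta^\circ\|_1\le z/4$, and (S.6) is at most $z/12$. With (S.4), we obtain $|y|\le z/12+5z/12=z/2$.

Now $D(\widehat\sigma+\bar\sigma-y)=z^2-y^2$, so $D\ge3z^2/\{8(\bar\sigma+z)\}$. Inserting this in (S.7) gives, for small $c$,

$$z\le16C_1L\omega\sqrt q\,\bar\sigma\le\bar\sigma/2.$$

Thus $\bar\sigma/2\le\widehat\sigma\le3\bar\sigma/2$. By (S.2), $\mathcal L(\widehat\alpha)=\|\delta^\circ\|^2\le Cq\omega^2\widehat\sigma^2$. The bound on $\mathrm E(\widehat\sigma^21_{\mathcal E})$ follows from (S.1) and (S.5). ∎

### S.3. Proofs of Theorems 2 and 4

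Write TV for total variation distance and KL for Kullback–Leibler divergence. The first lemma uses Gaussian integration by parts in the manner of Nourdin and Poly (2013).

**Lemma S.3.** Let $\pi_0,\pi_1$ be polynomials of degree at most two in a standard Gaussian vector $g$. Suppose that $\pi_0$ has quadratic part $g^\top A_0g$, where $A_0$ is symmetric and $\sum_i\min\{\mu_i(A_0)^2,\kappa\}\ge k\kappa$ for some $\kappa>0$ and $k\ge32$. Then

$$\mathrm{TV}(\pi_0,\pi_1)\le C\{\mathrm E(\pi_1-\pi_0)^2/(k\kappa)\}^{1/2}.$$

*Proof.* Scale so that $\kappa=1$. Put $\dot\pi=\pi_1-\pi_0$ and $\pi_s=\pi_0+s\dot\pi$ for $s\in[0,1]$, with quadratic part $A_s$. We may assume $\mathrm E\dot\pi^2\le k/4$, so that $\|A_s-A_0\|_F\le\sqrt k/2$. The Hoffman–Wielandt inequality gives

$$k_s:=\sum_i\min\{\mu_i(A_s)^2,1\}\ge k/4.$$

Define $H=\min(I,A_s^{-2})$ spectrally, with value one on the kernel of $A_s$. Put

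$$z=\nabla\pi_s,\qquad T=z^\top Hz,\qquad W=Hz/T,$$

so that $W^\top\nabla\pi_s=1$. Diagonalizing $A_s$ gives, for $y\ge0$,

$$\mathrm Ee^{-yT}\le\prod_i[1+8y\min\{\mu_i(A_s)^2,1\}]^{-1/2}\le(1+8y)^{-k_s/2}.$$

Integration yields $\mathrm ET^{-1}\le C/k_s$ and $\mathrm ET^{-2}\le C/k_s^2$. Moreover, $\|W\|^2\le1/T$ and

$$\nabla W=\frac{2HA_s}{T}-\frac{4Hz(A_sHz)^\top}{T^2},\qquad\|\nabla W\|_F\le\frac{2\sqrt{k_s}+4}{T}.$$

The Gaussian divergence $\mathsf d(W)=g^\top W-\operatorname{div}W$ satisfies $\mathrm E\,\mathsf d(W)^2\le\mathrm E\|W\|^2+\mathrm E\|\nabla W\|_F^2$ (Nualart 2006, Proposition 1.3.1). This is at most $C/k$. For smooth $\varphi$ with $|\varphi|\le1$ and bounded derivative,

$$\frac{d}{ds}\mathrm E\varphi(\pi_s)=\mathrm E\{\dot\pi\,W^\top\nabla\varphi(\pi_s)\}=\mathrm E[\varphi(\pi_s)\{\dot\pi\,\mathsf d(W)-W^\top\nabla\dot\pi\}].$$

To justify the integration by parts, add a positive constant to the denominator $T$ and let it tend to zero; the bounds above are uniform. Since $\mathrm E\|\nabla\dot\pi\|^2\le2\mathrm E\dot\pi^2$, the derivative has absolute value at most $C(\mathrm E\dot\pi^2/k)^{1/2}$. Integrate over $s$. ∎

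For $x\in\mathbb R^n$, let $\mathbb P_x$ be the law of $x\mathbf 1^\top+EU^\top$, where $U$ is independent of $E$ and uniform among orthogonal matrices fixing $\mathbf 1$.

**Lemma S.4.** Let $V=V_{(1+\epsilon)n}$. There are $c,C,n_0>0$, depending only on $\epsilon$, with the following property. If $n\ge n_0$ and $\|x\|^2\le cnV$, some law $\mathbb Q_x$ satisfies

$$\mathrm{TV}(\mathbb P_x,\mathbb Q_x)\le1/8,\qquad\mathrm{KL}(\mathbb Q_x,\mathbb P_0)\le C\|x\|^2/V.$$

*Proof.* **Reduction.** Matrices with the same Gram matrix differ by an orthogonal factor on the right. Hence the law of the data given $(u,K)$ is free of $x$. Rotating the subjects preserves $\mathbb P_0$, so we may take $x=(\|x\|,0,\ldots,0)^\top$.

Let $\gamma^\top$ be the first row of $[g_0,\ldots,g_{N-1}]$, and let $\Gamma$ contain the other rows. Put $\Lambda=\operatorname{diag}(\lambda_j)_{j\ge0}$ and $a=(a_j)_{j\ge0}$. Then $(u,K)$ is a function of

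$$(\Gamma,\ \Gamma\Lambda\gamma,\ a^\top\gamma+\|x\|,\ \gamma^\top\Lambda\gamma).\tag{S.8}$$

We construct $\gamma'$ with $\Gamma\Lambda\gamma'=\Gamma\Lambda\gamma$ and $a^\top\gamma'=a^\top\gamma+\|x\|$, except on an event of small probability. Let $\mathbb Q_x$ be the law generated from $(\Gamma,\gamma')$ with no shift. By data processing, it suffices to bound the divergence of $\gamma'$ from $\gamma$ given $\Gamma$, and to compare the last coordinates in (S.8).

Put $t=(1+\epsilon)n$ and $\kappa=\kappa_t$. If $\kappa=0$, add $\|x\|/a_0$ to coordinate zero of $\gamma$, and the lemma follows. Otherwise define

$$D=\sqrt\kappa(\Lambda^2+\kappa I)^{-1/2},\qquad\widetilde\Lambda=\Lambda(\Lambda^2+\kappa I)^{-1/2},\qquad v=Da/\sqrt V.$$

Both matrices are contractions. Also $\Lambda D=\sqrt\kappa\widetilde\Lambda$, $\operatorname{tr}\widetilde\Lambda^2=t$ and $\|v\|=1$.

**Matching the linear coordinates.** Let $\Pi'$ project onto $\{v,\widetilde\Lambda^2v\}^\perp$. Put

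$$M=\Gamma\widetilde\Lambda\Pi'\widetilde\Lambda\Gamma^\top,\qquad w=v-\Pi'\widetilde\Lambda\Gamma^\top M^{-1}\Gamma\widetilde\Lambda v.$$

Then $\Gamma\widetilde\Lambda w=0$ and $v^\top w=1$. Since $\Pi'\widetilde\Lambda^2v=0$, the vector $\Gamma\widetilde\Lambda v$ is independent of $M$. Hence $\mathrm E\|w\|^2\le1+\mathrm E\operatorname{tr}M^{-1}$.

The matrix $M$ is a weighted Wishart matrix of dimension $n-1$. Its weights lie in $[0,1]$ and sum to at least $k=\lfloor t\rfloor-2$. The quantity $\mathrm E\operatorname{tr}M^{-1}$ is convex in the weights. The extreme points of this set of weights are zero-one vectors with at least $k$ ones. The inverse Wishart formula therefore gives

$$\mathrm E\operatorname{tr}M^{-1}\le(n-1)/(k-n)\le2/\epsilon$$

for large $n$. Thus $\|w\|^2\le48/\epsilon$ with probability at least $15/16$. Off this event, set $\gamma'=\gamma$. On it, condition on $\Gamma$ and put

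$$d=\frac{\|x\|}{\sqrt V}Dw,\qquad\rho_1=\frac{48\|x\|^2}{\epsilon^2nV}.$$

Then

$$\Gamma\Lambda d=0,\qquad a^\top d=\|x\|,\qquad\|d\|^2\le\epsilon n\rho_1,\qquad\|\Lambda d\|^2\le\kappa\epsilon n\rho_1.$$

Choose $c$ so that $\rho_1\le\min(\epsilon/2,1/6)$.

**Correcting the quadratic coordinate.** Adding $d$ raises the mean of $\gamma^\top\Lambda\gamma$. We cancel the increase by a perturbation that the linear coordinates cannot see. Let $\Pi$ project onto $\ker(\Gamma\widetilde\Lambda)\cap v^\perp$, which has codimension at most $n$. Put $B=D\Pi\widetilde\Lambda$. Then $\Gamma\Lambda B=0$ and $a^\top B=0$. The matrix $\Lambda B=\sqrt\kappa\widetilde\Lambda\Pi\widetilde\Lambda$ is symmetric, and

$$\|B\|\le1,\qquad\|B\|_F^2\le2n,\qquad\|\Lambda B\|_F^2\le2\kappa n,\qquad\operatorname{tr}(\Lambda B)\ge\sqrt\kappa\,\epsilon n.$$

Let $\gamma'=(I-\rho B)\gamma+d$ and $\dot\pi=\gamma'^\top\Lambda\gamma'-\gamma^\top\Lambda\gamma$. The linear coordinates match for every $\rho$, and

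$$\mathrm E\dot\pi=-2\rho\operatorname{tr}(\Lambda B)+\rho^2\operatorname{tr}(B^\top\Lambda B)+d^\top\Lambda d.$$

This is nonnegative at $\rho=0$. At $\rho=\rho_1$, it is at most $\sqrt\kappa\,n\rho_1(-2\epsilon+2\rho_1+\epsilon)\le0$. Take $\rho$ to be its smallest zero in $[0,\rho_1]$. Then

$$\mathrm E\dot\pi^2=2\|\rho^2B^\top\Lambda B-2\rho\Lambda B\|_F^2+4\|(I-\rho B)^\top\Lambda d\|^2\le34\kappa\epsilon n\rho_1.$$

**The two distances.** Condition further on $(\Gamma\Lambda\gamma,a^\top\gamma)$. The remaining Gaussian vector lies in a subspace of codimension at most $n$. By interlacing, the eigenvalues $\mu_i$ of the compression of $\Lambda$ to that subspace satisfy

$$\sum_i\min(\mu_i^2,\kappa)\ge\sum_j\min(\lambda_j^2,\kappa)-n\kappa\ge\epsilon n\kappa.$$

Lemma S.3 with $k=\epsilon n$, followed by Jensen's inequality, gives

$$\mathrm{TV}(\mathbb P_x,\mathbb Q_x)\le1/16+C\sqrt{\rho_1}\le1/8$$

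for small $c$.

Given $\Gamma$, we have $\gamma'\sim N(d,I+A)$, where $\|A\|\le3\rho\le1/2$ and $\|A\|_F^2\le18n\rho^2$. Its divergence from $N(0,I)$ is

$$\tfrac12\{\|d\|^2+\operatorname{tr}A-\log\det(I+A)\}\le\tfrac12(\|d\|^2+\|A\|_F^2)\le5\epsilon n\rho_1=\frac{240\|x\|^2}{\epsilon V}.$$

Averaging over $\Gamma$ completes the proof. ∎

*Proof of Theorem 2.* Fix a coefficient matrix in the model and subtract its mean from the data. Perturb the constant coefficients by

$$\delta=\frac{c_1\sqrt V\,(Z^\top Z)^{-1}\ell}{\{\ell^\top(Z^\top Z)^{-1}\ell\}^{1/2}}.$$

Add constants to the varying coefficients so that the total perturbation of the mean is $x\mathbf 1^\top$, with $x=RZ\delta$. Then $\|x\|^2=c_1^2V$. For small $c_1$, Lemma S.4 and Pinsker's inequality give $\mathrm{TV}(\mathbb P_x,\mathbb P_0)\le1/2$. Under one of the two laws, the estimation error is therefore at least $\ell^\top\delta/2$ with probability at least $1/4$. Both laws are mixtures over $\mathcal O(\Sigma)$, which proves the theorem. ∎

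*Proof of Theorem 4.* The sparse Varshamov–Gilbert construction (see Raskutti, Wainwright, and Yu 2011) gives $m_0\ge4$ vectors in $\{0,\pm1\}^p$, each with at most $q$ nonzero entries. Their pairwise squared distances are at least $c_2q$, and $\log m_0\ge c_2q\log(ep/q)$, for an absolute $c_2>0$. When $q\log(ep/q)$ is bounded, the signed first two coordinate vectors suffice.

Multiply these vectors by $\{c_3V\log(ep/q)/n\}^{1/2}$ to obtain $\alpha^{(i)}$, and put $x_i=X\alpha^{(i)}$. Assumption 3 gives

$$\|x_i\|^2\le4\phi^2c_3Vq\log(ep/q).$$

For small $c$ and $c_3$, Lemma S.4 applies and yields $\mathrm{KL}(\mathbb Q_{x_i},\mathbb P_0)\le(\log m_0)/8$. By Fano's inequality, every test among the $\mathbb Q_{x_i}$ has average error at least $1-1/8-\log2/\log m_0\ge3/8$. Among the $\mathbb P_{x_i}$, its average error is therefore at least $1/4$. Apply this to the test that selects the $\alpha^{(i)}$ nearest to $\check\alpha$. ∎

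### S.4. Proof of Theorem 5

The preceding proofs use only the joint law of $u$ and $YQ$. They remain valid when $Q$ spans $\mathcal S_J\cap\mathbf 1^\perp$, with rotations restricted to that space. Write $V_t^{J}$ for the resulting noise level.

(i) Take $t=n/2$. Writing $w=\mathbf 1/N-Q\theta$ and minimizing coordinatewise gives

$$\min_\theta\{w^\top\Sigma w+\sqrt{\kappa_t}\|\theta\|^2\}=V_\infty^J+\sum_{j\ge1}a_j^2\frac{\sqrt{\kappa_t}}{\sqrt{\kappa_t}+\lambda_j}\ge\frac{V_t^J}{2}.$$

Let $w_*$ be the generalized least squares weights in $\mathbb R^N$. Since $\Sigma\succeq I$, we have $\|w_*\|^2\le V_\infty(\Sigma)$. Substituting $w=\Pi_Jw_*$ yields

$$V_t^J\le CV_\infty(\Sigma)\left[1+\operatorname{tr}\{(I-\Pi_J)G\}+\sqrt{\kappa_t}\right].$$

By the definition of $\mathcal C_\nu$, the eigenvalues of $G$ after the $j$th largest sum to at most $Nj^{-\nu}$. Hence $\lambda_j\le1+CNj^{-\nu-1}$ for $j\ge2$. Equation (3) now gives

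$$\kappa_t\le\frac2t\sum_{t/2<j<J}\lambda_j^2\le C(J/n+N^2n^{-2\nu-2}).$$

At $J=J_*$, these bounds imply $V_t^J\le C\psi V_\infty(\Sigma)$; the trace term vanishes if $J_*=N$. Apply Theorem 3.

(ii) Take $t=3n/2$. Suppose that $G$ has range in $\mathcal S_J$ and $\operatorname{tr}G\le NJ^{-\nu}$. Then every rotation of $G+I$ within $\mathcal S_J\cap\mathbf 1^\perp$ belongs to $\mathcal C_\nu$ and has the same $V_\infty$. When all effects are constant, the data orthogonal to $\mathcal S_J$ are independent noise with a fixed law. By Theorem 4, it suffices to find such a $G$ with $V_t^J\ge c\psi V_\infty$.

If $\psi$ is bounded, take $G=0$. Otherwise one of its last two terms is large and at least $\psi/3$. Let $z_0=\mathbf 1/\sqrt N$, and let $z_1$ be a unit vector in $\mathcal S_J\cap\mathbf 1^\perp$. Both choices below satisfy $G(z_0-z_1)=0$. The weights $(z_0-z_1)/\sqrt N$ then show that $V_\infty\le2/N$.

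First suppose that the dominant term is $\varrho=(N/n^\nu)^{1/(2\nu+1)}$. Since $\nu\ge1$ and $N\ge n$, we have $J=J_*=\lceil n\varrho^2\rceil\le N$. Take

$$G=\mu(z_0+z_1)(z_0+z_1)^\top,\qquad\mu=NJ^{-\nu}/2\asymp\varrho.$$

Along $z_1$, the eigenvalue of $S$ is $1+\mu$, and $a_1^2=\mu^2/\{N(1+\mu)\}$. All eigenvalues are at least one, so (3) gives $\kappa_t\ge(J-1)/t-1\ge c\varrho^2$. By (4), $V_t^J\ge c\varrho/N$.

Next suppose that the dominant term is $N/n^{\nu+1}$. Take $J=8n\le N$ and

$$G=\mu\{\Pi_J-(z_0-z_1)(z_0-z_1)^\top/2\},\qquad\mu=NJ^{-\nu-1}\ge1.$$

The smallest eigenvalue of $S$ is $1+\mu/2$, with eigenvector $z_1$. The corresponding $a_j^2$ equals $\mu^2/\{4N(1+\mu/2)\}$. Its term in (3) is at most $t/(J-1)\le1/2$. Hence $V_t^J\ge a_j^2/2\ge c\mu/N$, which completes the proof. ∎
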